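# Pattern Classification When Feature Noise Is Ignored: A Dimension Threshold and the Sphere Packing Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier is trained on features corrupted by additive noise $\varepsilon$ and is then applied to noise-free features. A consistent procedure that disregards the noise learns the Bayes rule of the noisy data. We ask how much this rule can lose on clean data when the features have an arbitrary density on $\mathbb R^d$ and the posterior probabilities are $M$-Lipschitz. For noise with independent symmetric unimodal coordinates and a fixed number of classes, the excess risk is $O(M\,E\|\varepsilon\|)$ when $d\le2$. For each $d\ge3$ there is a noise law of this kind, with all moments finite, whose worst-case excess risk equals one however far the noise is scaled down. For radially decreasing noise the linear bound holds in every dimension. Its best constant is $(2+o(1))\,2^d\Delta_d$ as $d\to\infty$, where $\Delta_d$ is the maximal sphere packing density. For noise with symmetric convex level sets the best constant is of order $3^d$.

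## 1 Introduction

Training data are often less accurate than the patterns that a classifier later meets. Archived records may come from older instruments, and noise is also added on purpose, for privacy or regularization. Such data are commonly used as if they were exact. Early studies of distorted observations are [2], [3]. If the noise law is known, it can be removed by deconvolution; see [1], and [4] for minimax rates.

The cost of not removing the noise is less well understood. Pawlak and Siu [1] state a bound that involves only a Lipschitz constant and a moment of the noise. Pal and Sulam [5] give bounds in terms of the geometry of the decision regions. Both papers write the noisy posterior probabilities as convolutions of the clean ones with the noise density. The true posterior probabilities carry an additional weight, the density of the features, and it is these that a consistent procedure learns. We ask whether a moment bound holds for the rule that is actually learned, and with what constant.

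We know of no earlier answer. The closest tool is the covering lemma of Devroye and Wagner [6], which treats one kernel at a time. Aldaz [7] identified the best $L^1$ bound for ball averages under arbitrary measures with a kissing number. Our bounds are uniform over classes of noise densities. They compare averages at two different scales, and this brings in the packing density.

### 1.1 Statistical Classification Model

A *problem* is a random pair $(\theta,X)$ with $\theta\in\{\omega_1,\dots,\omega_c\}$, where $X\in\mathbb R^d$ has an absolutely continuous law $\nu$. We assume that the posterior probabilities $p_i(x)=\mathbf P(\theta=\omega_i\mid X=x)$ have versions $p_i:\mathbb R^d\to[0,1]$ with
$$|p_i(x)-p_i(y)|\le M\|x-y\|,$$
where $\|\cdot\|$ is the Euclidean norm. The risk of a rule $\psi$ is $R(\psi)=\mathbf P(\psi(X)\ne\theta)$. Its minimum $R^*$ is attained by $\psi^*=\arg\max_i p_i$.

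We write $B(x,r)$ for the closed ball, $B_r=B(0,r)$, $|K|$ for volume, and $u_K$ for the uniform density on $K$. A density on the line is *symmetric unimodal* if it is even and nonincreasing on $(0,\infty)$. By the layer-cake formula, it is a mixture of the densities $u_{[-r,r]}$.

### 1.2 Classification When the Noise Is Ignored

The training features are distributed as $\hat X=X+\varepsilon$. The noise is independent of $(\theta,X)$, has density $k$, and has moments $\mu_p=E\|\varepsilon\|^p$. The Bayes rule for $(\theta,\hat X)$ is $\hat\psi=\arg\max_i q_i$, where
$$q_i(x)=\frac{\int p_i(y)k(x-y)\,\nu(dy)}{(k*\nu)(x)}.\tag{1.1}$$
The densities $k$ in Sections 2 and 3 are bounded below near the origin, so $0<k*\nu<\infty$ holds $\nu$-a.e. Our subject is the excess risk on clean data,
$$\mathcal E=R(\hat\psi)-R^*=\int(p_{\psi^*}-p_{\hat\psi})\,d\nu .$$
All upper bounds hold for any way of breaking ties, and no lower bound relies on ties. Since $p_{\psi^*}-p_{\hat\psi}\le2\max_i|p_i-q_i|$,
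$$\mathcal E\le2\int\frac{\int\min\{1,M\|x-y\|\}\,k(x-y)\,\nu(dy)}{(k*\nu)(x)}\,\nu(dx).\tag{1.2}$$

Theorem 1 of [1] asserts that $\mathcal E\le(p+1)\big((M/p)^p\mu_p\big)^{1/(p+1)}$. If $q_i$ is replaced by the unweighted convolution $k*p_i$, a bound of this kind is immediate, because $|p_i-k*p_i|\le M\mu_1$. For the posterior probabilities (1.1) the assertion is false in general. What holds instead is summarized below.

| Noise | Best constant $C$ in $\mathcal E\le CM\mu_1$ |
|---|---|
| independent symmetric unimodal coordinates, $d\le2$ | at most $750\,c(c-1)$ |
| independent symmetric unimodal coordinates, $d\ge3$ | infinite |
| radially nonincreasing density | $(2+O(d^{-1/3}))\,2^d\Delta_d$ |
| density with symmetric convex level sets | between $2\cdot3^{d-1}$ and $3^{d+2}$ |

The first two rows are proved in Section 2 and the last two in Section 3. Section 4 turns to rules built from a training set.

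## 2 Classification with Independent Noise Coordinates

**Theorem 1.** *Let $d\le2$, and let the coordinates of $\varepsilon$ be independent with symmetric unimodal densities. Then every problem with $c$ classes satisfies*
$$\mathcal E\le750\,c(c-1)\,M\mu_1 .$$

**Theorem 2.** *Let $d\ge3$. Let $\kappa$ be an everywhere positive, symmetric unimodal density such that, for some $\Lambda$ and all small $r>0$,*
$$\int_0^r\kappa(t)\,dt\le\Lambda r\kappa(r).\tag{2.1}$$
*Let the coordinates of $\varepsilon/\sigma$ be independent with density $\kappa$. Let $\mathcal E^*(\sigma)$ be the supremum of $\mathcal E$ over all problems with $M\le1$.*

*(a) If $\kappa$ is bounded, then $\mathcal E^*(\sigma)\to0$ as $\sigma\to0$.*

*(b) If $\kappa$ is unbounded, then $\mathcal E^*(\sigma)=1$ for every $\sigma>0$. Two-class problems with $R^*=0$ and $X\in[-1,2]^d$ suffice.*

Condition (2.1) is automatic for bounded $\kappa$. It also holds for $\kappa(t)\propto|t|^{-1/2}e^{-|t|}$ and for the density of a product of two independent standard normal variables. These two laws are unbounded and have all moments finite, so (b) rules out every bound that tends to zero with the moments. The failure is caused by the peak of the noise density, and light tails do not prevent it.

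The threshold has a geometric source. One coordinate is spent on separating the classes, and the other $d-1$ determine how much mass can be misclassified. Intervals on the line have a covering property that rectangles in the plane lack. Lemma 1 is the classical covering argument, and the proof of (b) adapts the staircase construction of Bohr and Saks; see [9] for both.

**Lemma 1.** *Let $\alpha,\beta$ be finite absolutely continuous measures on $\mathbb R$, and let $g$ be a symmetric unimodal density. Then $\alpha\{g*\alpha\le g*\beta\}\le2\beta(\mathbb R)$.*

*Proof.* We have $g*\alpha<\infty$ $\alpha$-a.e. Since $g$ is a mixture of centered uniform densities, each point with $g*\alpha\le g*\beta$ and $g*\alpha<\infty$ is the center of an open interval $I$ with $\alpha(I)\le\beta(I)$. A compact set of such points is covered by finitely many of these intervals. In a minimal subcover no point lies in more than two of them. Inner regularity completes the proof. ∎

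*Proof of Theorem 1.* If $d=1$, adjoin an independent uniform feature with arbitrarily small uniform noise; this does not change $\hat\psi$. So let $d=2$ and $k=k_1\otimes k_2$, and assume $0<M\mu_1<\infty$.

Fix $i\ne j$ and put $h=p_i-p_j$, $\alpha=h^+\nu$, $\beta=h^-\nu$. With $H=2\sqrt2M$ we have $|h(x)-h(y)|\le H\max_l|x_l-y_l|$. At a point where $\psi^*$ chooses class $i$ and $\hat\psi$ chooses class $j$, the loss is $h^+$ and $k*\alpha\le k*\beta$. It therefore suffices to prove
$$\alpha\{k*\alpha\le k*\beta\}\le264\,H\mu_1\tag{2.2}$$
and to sum over the $c(c-1)$ ordered pairs.

Put $s=4\mu_1$. The set $\{h\le2Hs\}$ has $\alpha$-measure at most $8H\mu_1$. If $h(x)>2Hs$ and $h(y)<0$, then
$$\max_l|x_l-y_l|\ge t(y):=2s+h^-(y)/H .$$
For such $x$ it follows that $k*\beta\le S_1+S_2$, where
$$S_l(x)=\int\mathbf 1\{|x_l-y_l|\ge t(y)\}\,k(x-y)\,\beta(dy).$$
Put $E_l=\{k*\alpha\le2S_l\}$. By symmetry, (2.2) will follow from $\alpha(E_1)\le128H\mu_1$.

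Write $k_1=\int u_{[-r,r]}\,\pi(dr)$. Since $\int r\,d\pi\le2\mu_1$, we have $\pi\{r\le s\}\ge1/2$. Put $N_r=(u_{[-r,r]}\otimes k_2)*\alpha$, so that $k*\alpha=\int N_r\,\pi(dr)$. For $x\in E_1$, Markov's inequality gives $\pi\{r:N_r(x)>8S_1(x)\}\le1/4$. By Fubini's theorem,
$$\alpha(E_1)\le4\sup_{r\le s}\alpha\{N_r\le8S_1\}.\tag{2.3}$$

Fix $r\le s$ and partition $\mathbb R$ into intervals $I$ of length $r$. Define
$$w_I(y)=\frac1r\int_I k_1(|v-y_1|-r)\,\mathbf 1\{|v-y_1|\ge t(y)-r\}\,dv .$$
Let $\alpha_I$ and $\beta_I$ be the projections of $\alpha|_{I\times\mathbb R}$ and $w_I\beta$ onto the second coordinate. If $x_1\in I$ and $|x_1-y_1|\ge t(y)$, monotonicity gives $k_1(x_1-y_1)\le w_I(y)$. Hence, for $x_1\in I$,
$$N_r(x)\ge\frac{(k_2*\alpha_I)(x_2)}{2r},\qquad S_1(x)\le(k_2*\beta_I)(x_2).$$
Moreover, when $h(y)<0$,
$$r\sum_Iw_I(y)=\mathbf P\big(|\varepsilon_1|\ge t(y)-2r\big)\le\frac{H\mu_1}{h^-(y)} .$$
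Thus $r\sum_I\beta_I(\mathbb R)\le H\mu_1$. Lemma 1 now gives
$$\alpha\{N_r\le8S_1\}\le\sum_I\alpha_I\{k_2*\alpha_I\le16r\,k_2*\beta_I\}\le32H\mu_1 .$$
Together with (2.3), this proves (2.2). ∎

The next statement is a weighted form of the covering lemma of [6].

**Lemma 2.** *Let $K$ be a symmetric convex body and $w,w^*\ge0$. Suppose that $w(x)$ is at most the average of $w^*$ over $x+K/2$, for every $x$. Then*
$$\int\frac{(w*\nu)(x)}{\nu(x+K)}\,\nu(dx)\le\frac{2^d}{|K|}\int w^* .$$

*Proof.* If $v\in x+K/2$, then $v+K/2\subset x+K$. For each $y$, therefore,
$$\int\frac{w(x-y)}{\nu(x+K)}\,\nu(dx)\le\frac{2^d}{|K|}\int\!\!\int_{x+K/2}\frac{w^*(v-y)}{\nu(v+K/2)}\,dv\,\nu(dx)\le\frac{2^d}{|K|}\int w^*,$$
by Tonelli's theorem. Now integrate with respect to $\nu(dy)$. ∎

*Proof of Theorem 2.* (a) With $K=[-\sigma,\sigma]^d$ we have $(k*\nu)(x)\ge\sigma^{-d}\kappa(1)^d\nu(x+K)$. Apply Lemma 2 to (1.2), with $w(x)=\min\{1,\|x\|\}k(x)$ and $w^*(v)=\sup_{v+K/2}w$. After rescaling,
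$$\mathcal E^*(\sigma)\le2\kappa(1)^{-d}\int\min\{1,\sigma(\|v\|+\sqrt d)\}\prod_{l=1}^d\kappa\big((|v_l|-\tfrac12)^+\big)\,dv .$$
The product is integrable because $\kappa$ is bounded, so dominated convergence applies.

(b) The hypotheses on $\kappa$ are preserved by scaling, so we may take $\sigma=1$. Choose $1\ge r_1>r_2>\cdots$ in the range of (2.1), with $r_{j+1}\le r_j/4$ and $\kappa(r_{j+1})\ge2\kappa(r_j)$. Write $\kappa_j=\kappa(r_j)$ and $I_j=[r_j/2,r_j]$. We claim that
$$(\kappa*u_{I_i})(x)\le4\Lambda\kappa_{\min(i,j)}\qquad(x\in I_j).\tag{2.4}$$
For $i=j$, the left side is at most $(4/r_j)\int_0^{r_j}\kappa$. For $i\ne j$ and $m=\min(i,j)$, the two intervals are at distance at least $r_m/4$, and $\kappa(r_m/4)\le(4/r_m)\int_0^{r_m}\kappa$. In both cases (2.1) gives (2.4).

Fix $\eta\in(0,1)$ and an integer $J$, and put $Q_j=I_j\times I_{J+1-j}$ for $1\le j\le J$. Define two classes as follows.

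- Class $\omega_1$ has prior $1-\eta$. In it $X_1$ is uniform on $[1,2]$, and $(X_2,X_3)$ has density $J^{-1}\sum_ju_{Q_j}$.
- Class $\omega_2$ has prior $\eta$. In it $X_1$ is uniform on $[-1,0]$, and $(X_2,X_3)$ is uniform on $[0,r_J]^2$.

In both classes the remaining coordinates are uniform on $[0,1]$, and the three blocks of coordinates are independent. We may take $p_1(x)=\min\{1,x_1^+\}$, so $M=1$ and $R^*=0$.

Let $\hat f_1,\hat f_2$ be the class-conditional densities of $\hat X$. Let $x$ lie in the support of class $\omega_1$, with $(x_2,x_3)\in Q_j$. By (2.4) and the growth of $\kappa_j$,
$$\big((\kappa\otimes\kappa)*u_{Q_i}\big)(x_2,x_3)\le16\Lambda^2\,2^{-|i-j|}\kappa_j\kappa_{J+1-j}.$$
Each of the other $d-2$ coordinates contributes a factor of at most one to $\hat f_1(x)$. Hence
$$\hat f_1(x)\le48\Lambda^2J^{-1}\kappa_j\kappa_{J+1-j}.$$
Every $y$ in the support of class $\omega_2$ has $|x_2-y_2|\le r_j$ and $|x_3-y_3|\le r_{J+1-j}$, and its other coordinates are within $3$ of those of $x$. Hence
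$$\hat f_2(x)\ge\kappa(3)^{d-2}\kappa_j\kappa_{J+1-j}.$$
For large $J$ we obtain $\eta\hat f_2>(1-\eta)\hat f_1$ on the whole support of class $\omega_1$. That class is then always misclassified, and $\mathcal E\ge1-\eta$. ∎

## 3 Classification with Radial and Convex Noise

Let $\Delta_d$ be the supremum of the densities of packings of $\mathbb R^d$ by equal balls, and put
$$D=2^d\Delta_d .$$
A periodic set with mutual distances greater than $r$ has at most $D/|B_r|$ points per unit volume. It is standard that this value can be approached arbitrarily closely. Klartag [10] proved that $D\ge c_0d^2$ for an absolute constant $c_0>0$.

Call the noise *radial* if $k(x)$ is a nonincreasing function of $\|x\|$. For $p\ge1$, let $C_p$ be the smallest constant such that
$$\mathcal E\le C_p\,M\mu_p^{1/p}$$
for all radial noise and all problems in $\mathbb R^d$, with any number of classes.

**Theorem 3.** *For every $d\ge1$ and $0<\tau<1$,*
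$$2(d+1)^{-1/d}D\le C_1\le2\Big(1+\frac1d\Big)\Big(\frac{e^\tau}{1-\tau}D+\frac d{\tau^2}\Big).\tag{3.1}$$
*For every $p\ge1$,*
$$\tfrac16D^{1/p}\le C_p\le22D^{1/p}+8d/p.\tag{3.2}$$
*Consequently*
$$C_1=\big(2+O(d^{-1/3})\big)\,2^d\Delta_d,$$
*and for $1\le p\le2$ the ratio $C_p/(2^d\Delta_d)^{1/p}$ lies between two positive absolute constants. The lower bounds need only two classes.*

Thus finding the growth of $C_1$ is equivalent to finding the growth of the sphere packing density. For large $d$ it is known that $c_1d^2\log\log d\le D\le2^{(0.401+o(1))d}$, by [11] and [12]; see [13] for recent reductions of the upper exponent.

The packing density also appears exactly in each fixed dimension, if the noise is tiny except for occasional gross errors.

**Theorem 4.** *Let $0<\delta<1$. Let $G(\delta,\zeta)$ be the supremum of $\mathcal E$ over all problems with $M\le1$ and all radial noise with $\mathbf P(\|\varepsilon\|>\zeta)\le\delta$. Then*
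$$\frac{D\delta}{1-\delta+2D\delta}\le\lim_{\zeta\to0}G(\delta,\zeta)\le\frac{D\delta}{1-\delta}.$$

Rare gross errors are therefore amplified, in the worst case, by exactly the factor $2^d\Delta_d$. This factor equals $2$, $2\pi/\sqrt3$, $4\sqrt2\pi/3$ and $2\pi^4/3$ in dimensions $1$, $2$, $3$ and $8$, the last two values by [14] and [15].

**Theorem 5.** *Let $C'$ be the smallest constant such that $\mathcal E\le C'M\mu_1$ for all problems in $\mathbb R^d$ and all densities $k$ whose sets $\{k>t\}$ are convex and symmetric about the origin. Then*
$$2\cdot3^{d-1}\le C'\le3^{d+2}.$$

The upper bounds for radial noise rest on a comparison of averages at two scales. Put $A_r(x)=\nu(B(x,r))/|B_r|$.

**Lemma 3.** *For all $r,\rho>0$,*
$$\int\frac{A_\rho}{A_r}\,d\nu\le D\Big(1+\frac r\rho\Big)^d .$$

*Proof.* We use twice the random greedy selection from the proof of the Caro–Wei bound [16].

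First, let $Z\subset B_\rho$ have mutual distances greater than $r$. Take independent uniform points $v_1,v_2,\dots$ in a large flat torus of volume $V$. For $z\in Z$, retain $v_i+z$ if its distance from each of $v_1,\dots,v_{i-1}$ exceeds $\rho+r$. The retained points have mutual distances greater than $r$, so there are at most $DV/|B_r|$ of them. Their expected number is
$$\#Z\sum_{i\ge1}\big(1-|B_{\rho+r}|/V\big)^{i-1}=\#Z\,\frac V{|B_{\rho+r}|}.$$
Hence $\#Z\le D(1+\rho/r)^d$.

Second, fix $y$ and draw $Y_1,Y_2,\dots$ independently from $\nu$. Retain $Y_i$ if it lies in $B(y,\rho)$ and no earlier point lies in $B(Y_i,r)$. The retained points again have mutual distances greater than $r$. Computing their expected number and using the first step, we get
$$\int_{B(y,\rho)}\frac{\nu(dx)}{\nu(B(x,r))}\le D(1+\rho/r)^d .$$
Integrate with respect to $\nu(dy)$ and multiply by $(r/\rho)^d$. ∎

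All the lower bounds come from one construction. One class is spread over a packing that is just too sparse for the small errors to connect its points. Each of these points then gets little support from its own class, and all of them are exposed to the gross errors of the other class.

**Lemma 4.** *Let $K\subset L$ be compact symmetric convex bodies, $0<\delta<1$, and $k=(1-\delta)u_K+\delta u_L$. Let $Z$ be a finite subset of the interior of $L$, with $\|z\|\ge t>0$ for all $z\in Z$ and $z-z'\notin K$ for distinct $z,z'\in Z$. Let $0<\gamma\le\#Z\,|K|/|L|$, and put*
$$\lambda=\frac{\delta\gamma}{1-\delta+\delta\gamma}.$$
*If $a,b\in(0,1]$ and $m\in(0,1)$ satisfy $am<\lambda b(1-m)$, there are two-class problems with $\mathcal E\ge am$ and $M$ arbitrarily close to $(a+b)/(2t)$. In particular,*
$$\sup\frac{\mathcal E}M\ge\frac{2t\lambda}{(1+\sqrt\lambda)^2}.\tag{3.3}$$

*Proof.* For small $\eta>0$, let $\nu$ put mass $1-m$ uniformly on $B_\eta$ and mass $m/\#Z$ uniformly on each ball $B(z,\eta)$, $z\in Z$. Let $h=p_1-p_2$ equal $b$ for $\|x\|\le\eta$, equal $-a$ for $\|x\|\ge t-\eta$, and be linear in $\|x\|$ in between. Then $M=(a+b)/(2t-4\eta)$.

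Let $x\in B(z,\eta)$. For small $\eta$, the set $x+L$ contains $B_\eta$, and $x+K$ misses every $B(z',\eta)$ with $z'\in Z\setminus\{z\}$. Hence
$$\big(k*(h\nu)\big)(x)\ge\frac{\delta b(1-m)}{|L|}-\frac{(1-\delta)am}{\#Z\,|K|}-\frac{\delta am}{|L|}\ge\frac\delta{|L|}\Big(b(1-m)-\frac{am}\lambda\Big)>0 .$$
So $\hat\psi$ disagrees with $\psi^*$ on all the balls $B(z,\eta)$, and $\mathcal E\ge am$. For (3.3), take $a=\sqrt\lambda\,b$ and let $m$ increase to $\sqrt\lambda/(1+\sqrt\lambda)$. ∎

*Proof of Theorem 3. Upper bounds.* Write $k=\int u_{B_\rho}\,\pi(d\rho)$ and assume $\mu_p<\infty$. Then $k*\nu=\int A_\rho\,\pi(d\rho)$, and
$$\bar\rho^{\,p}:=\int\rho^p\,d\pi=(1+p/d)\mu_p .$$
For $s>0$ put $\pi_s=\pi\{\rho\le s\}$ and $N_s=\int_{r\le s}A_r\,\pi(dr)$. If $\pi_s>0$, the Cauchy–Schwarz inequality gives $1/N_s\le\pi_s^{-2}\int_{r\le s}A_r^{-1}\,\pi(dr)$. By Lemma 3,
$$\int\frac{A_\rho}{N_s}\,d\nu\le\frac D{\pi_s}\Big(1+\frac s\rho\Big)^d .\tag{3.4}$$
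For any $T>0$,
$$\frac{\int\|x-y\|^pk(x-y)\,\nu(dy)}{(k*\nu)(x)}\le T^p+\int_{\rho>T}\rho^p\,\frac{A_\rho(x)}{N_s(x)}\,\pi(d\rho).$$
Combining (1.2), Jensen's inequality and (3.4), we obtain
$$\mathcal E\le2M\Big(T^p+\pi_s^{-1}De^{ds/T}\bar\rho^{\,p}\Big)^{1/p}.$$
For (3.1), take $p=1$, $s=\bar\rho/\tau$ and $T=ds/\tau$. Markov's inequality gives $\pi_s\ge1-\tau$.

For (3.2), take $s=2^{1/p}\bar\rho$ and $T=ds/p$, so that $\pi_s\ge1/2$. Then $\mathcal E\le2M(2d/p+2eD^{1/p})\bar\rho$, and $\bar\rho\le2\mu_p^{1/p}$.

*Lower bounds.* Fix $D'<D$. Averaging over the translates of a nearly optimal periodic packing shows that any bounded open set $S$ contains at least $D'|S|/|B_r|$ points with mutual distances greater than $r$.

Apply this to $S=\{t<\|x\|<1\}$ with $t=(d+1)^{-1/d}$. Lemma 4 then applies with $K=B_r$, $L=B_1$ and $\gamma=D'd/(d+1)$. As $r\to0$ we have $\mu_p\to\delta d/(d+p)$, so
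$$C_p\ge\frac{2t\lambda}{(1+\sqrt\lambda)^2}\Big(\frac{d+p}{d\delta}\Big)^{1/p}.$$
For $p=1$, letting $\delta\to0$ gives $C_1\ge2tD'$.

For general $p$, take $\delta=1/(1+\gamma)$. Then $\lambda=1/2$ and $\lambda/(1+\sqrt\lambda)^2>1/6$. Also $2t\ge1$ and $(d+p)/(d\delta)\ge D'$. Hence $C_p\ge D'^{1/p}/6$. Let $D'\to D$ in both bounds.

The last assertions follow from $D\ge c_0d^2$, with $\tau=d^{-1/3}$ in (3.1). ∎

Nothing in the proofs of (3.1) and (3.2) is special to the Euclidean norm. They hold for any norm, with $\Delta_d$ replaced by the translative packing density of its unit ball. Schildkraut [17] proved that $D\ge(1-o(1))\,d\log d/2$ for every norm. Taking $\tau=(d/D)^{1/3}$ then gives $C_1=(2+o(1))D$ uniformly over all norms.

*Proof of Theorem 4.* The limit exists by monotonicity. For small $\zeta$, put $s=\zeta^{2/3}$ and $T=\zeta^{1/3}$, and keep the notation of the last proof. The condition on the noise gives $1-\pi_s\le\delta/(1-\zeta^{d/3})$.

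Fix $x$ and let $h=p_{\psi^*(x)}-p_{\hat\psi(x)}$. Then $h\ge h(x)-2T$ on $B(x,T)$, and $h\ge-1$ everywhere. If $h(x)>2T$, it follows that
$$0\ge\big(k*(h\nu)\big)(x)\ge(h(x)-2T)N_s(x)-\int_{\rho>T}A_\rho(x)\,\pi(d\rho).$$
In all cases, then, $h(x)\le2T+\int_{\rho>T}A_\rho(x)/N_s(x)\,\pi(d\rho)$. By (3.4),
$$\mathcal E\le2T+D(1+s/T)^d\,\frac{1-\pi_s}{\pi_s},$$
and the upper bound follows as $\zeta\to0$.

For the lower bound, use Lemma 4 with $K=B_\zeta$, $L=B_R$, $t=2$ and $a=b=1$. Choose $Z$ in $\{2<\|x\|<R\}$ as in the last proof. For large $R$, the value $\gamma$ can be taken arbitrarily close to $D$. Finally let $m$ increase to $\lambda/(1+\lambda)=\delta\gamma/(1-\delta+2\delta\gamma)$. ∎

*Proof of Theorem 5.* Write $k=\int u_L\,\pi(dL)$, where $L$ runs through a nested family of symmetric convex bodies. Put $\mu(L)=\int\|x\|u_L(x)\,dx$ and $\rho(L)=\max_L\|x\|$.

Choose $v\in L$ with $\|v\|=\rho(L)$. For $0<\tau<1$, the set $\{x\in L:\langle x,v\rangle\ge\tau\|v\|^2\}$ contains $\tau v+(1-\tau)\{x\in L:\langle x,v\rangle\ge0\}$. By symmetry, $\|x\|\ge\tau\rho(L)$ on a fraction at least $(1-\tau)^d$ of $L$. Integration over $\tau$ gives $\rho(L)\le(d+1)\mu(L)$. With $s=2(d+1)\mu_1$ we therefore have $\pi\{\rho(L)\le s\}\ge1/2$.

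If $\rho(K)\le s<\rho(L)$, then $K\subset L$ by nestedness. By convexity of the norm, Lemma 2 applies with $w(x)=\|x\|u_L(x)$ and $w^*(v)=\|v\|\mathbf 1\{v\in\frac32L\}/|L|$. It gives
$$\int\frac{w*\nu}{u_K*\nu}\,d\nu\le\tfrac32\,3^d\mu(L).$$
In (1.2), the bodies with $\rho(L)\le s$ contribute at most $2Ms$. For the others, keep only the bodies with $\rho(K)\le s$ in the denominator, and use Cauchy–Schwarz as in (3.4). The result is
$$\mathcal E\le2M\big(s+3^{d+1}\mu_1\big)\le3^{d+2}M\mu_1 .$$

For the lower bound, take
$$K=[-r,r]^d,\qquad L=[-1,1]\times[-(1+2\eta)r,(1+2\eta)r]^{d-1}.$$
Let $Z$ consist of the points of $(1+\eta)r\mathbb Z^d$ in the interior of $L$ with $|z_1|\ge1/2$. As $r\to0$ and then $\eta\to0$, we have $\#Z\,|K|/|L|\to3^{d-1}$ and $\mu_1\to\delta/2$. Apply (3.3) with $t=1/2$ and let $\delta\to0$. ∎

## 4 Classification with a Finite Training Set

Let $\psi_n$ be built from independent copies $(\theta_1,\hat X_1),\dots,(\theta_n,\hat X_n)$ of $(\theta,\hat X)$. Call it *consistent for the noisy data* if its expected error probability on $(\theta,\hat X)$ tends to the Bayes risk of that pair. The usual kernel and $k_n$-nearest neighbor rules have this property [8].

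We compare such rules with a constrained one, in the spirit of the Lipschitz classifiers of [18]. Let $g_{in}$ minimize $\sum_{s=1}^n\big(\mathbf 1(\theta_s=\omega_i)-g(\hat X_s)\big)^2$ over all $M$-Lipschitz functions $g:\mathbb R^d\to[0,1]$. Put $\bar\psi_n=\arg\max_ig_{in}$.

**Theorem 6.** *(a) Let $k$ be bounded below near the origin, and let $\psi_n$ be consistent for the noisy data. Then*
$$\mathbf P\big(\psi_n(X)\notin\arg\max_iq_i(X)\big)\to0 .$$
*Hence the upper bounds of Theorems 1–5 hold for $\limsup_nER(\psi_n)-R^*$, and the lower bounds hold for $\liminf_nER(\psi_n)-R^*$ on the examples given there.*

*(b) For any additive noise with $\mu_2<\infty$, almost surely*
$$\limsup_nR(\bar\psi_n)-R^*\le8\sqrt c\,M\mu_2^{1/2}.$$

The penalties found above are thus shared by every procedure that is consistent for the noisy data. They can be avoided by giving up that consistency, provided $M$ is known. No knowledge of the noise law is needed.

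*Proof.* (a) Let $\Gamma(x)>0$ be the gap between the two largest distinct values among the $q_i(x)$, with $\Gamma(x)=1$ if all are equal. Consistency gives
$$\int\mathbf P\big(\psi_n(x)\notin\arg\max_iq_i(x)\big)\,\Gamma(x)\,(k*\nu)(x)\,dx\to0 .$$
The measure $\nu$ is absolutely continuous with respect to $\Gamma\cdot(k*\nu)\,dx$, and the probabilities are bounded by one. So their integral against $\nu$ also tends to zero. The lower bounds carry over because, in the examples, $\hat\psi$ is unique on the set where its loss was counted.

(b) Write $\|\cdot\|_2$ for the $L^2$ norm over a new pair $(X,\hat X)$. Since $q_i(\hat X)=E[p_i(X)\mid\hat X]$,
$$\|p_i(\hat X)-q_i(\hat X)\|_2\le M\mu_2^{1/2}.$$
The class of admissible $g$ is uniformly bounded and equicontinuous, so the uniform law of large numbers holds for its squared losses. The class contains $p_i$. Therefore, almost surely,
$$\limsup_n\|g_{in}(\hat X)-q_i(\hat X)\|_2\le M\mu_2^{1/2}.$$
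Replacing $\hat X$ by $X$ in $g_{in}$ and in $p_i$ costs at most $M\mu_2^{1/2}$ each. Hence $\limsup_n\|g_{in}(X)-p_i(X)\|_2\le4M\mu_2^{1/2}$. Finally,
$$R(\bar\psi_n)-R^*\le2\int\max_i|g_{in}-p_i|\,d\nu\le2\Big(\sum_i\|g_{in}(X)-p_i(X)\|_2^2\Big)^{1/2}.\qquad∎$$

## 5 Concluding Remarks

The moments of the noise do not by themselves control the cost of ignoring it. With independent symmetric unimodal coordinates they do so only in dimensions one and two. With radial or convex unimodality they do so in every dimension, and for radial noise the best constant is asymptotically $2^{d+1}\Delta_d$. These are worst-case statements, and a particular problem or noise law may behave much better.

Several questions remain open. We do not know whether the dependence on $c$ in Theorem 1 is necessary, or what happens in Theorem 2 for peaks so strong that (2.1) fails. For $p>2$, the bounds (3.2) determine the order of $C_p$ only when $D^{1/p}$ is at least of order $d/p$. The limit of $C'/3^d$, if it exists, is also unknown.
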